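\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usetikzlibrary{automata}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\ASV}{{\sf ASV}}
\newcommand{\CSV}{{\sf CSV}}
\newcommand{\VAL}{{\sf VAL}}
\newcommand{\DS}{{\sf DS}}
\newcommand{\TM}{\mathcal{M}}
\newcommand{\enc}[1]{\langle #1\rangle}

\title{Approximating Stackelberg Values in Discounted-Sum Games\\ with Known and Uncertain Discount Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a two-player discounted-sum game on a bi-weighted graph, a leader commits to a pure strategy and a follower answers with a best response. Filiot, Gentilini and Raskin showed that the resulting adversarial and cooperative Stackelberg values can be approximated when the discount factor is known. We prove that this fails under arbitrarily small uncertainty. For every fixed rational interval $[\lambda_1,\lambda_2]$ with $0<\lambda_1<\lambda_2<1$, no algorithm approximates the value, adversarial or cooperative, that one strategy of the leader can guarantee for all discount factors in the interval. In the adversarial case it is undecidable whether this value is $0$ or $1$, even if the follower moves only once and his move determines the payoff of the leader. It is also undecidable whether the ordinary Stackelberg value is positive for some discount factor in the interval. For a known rational discount factor, given in binary as part of the input, we show that both gap problems are {\sf PSPACE}-complete and solvable in pseudo-polynomial time. The exact threshold problem for a known discount factor remains open.
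\end{abstract}

\section{Introduction}

We study non-zero sum games of infinite duration between a \emph{leader}, Player~0, and a \emph{follower}, Player~1. The players move a token in a finite graph, and each of them collects the discounted sum of his or her own weights. The leader first commits to a strategy, and the follower then plays a best response to it. If he has several, he may pick the worst one for the leader or the best one. The most that she can secure in these two scenarios is the \emph{adversarial} Stackelberg value ($\ASV$) and the \emph{cooperative} Stackelberg value ($\CSV$). In rational synthesis~\cite{FKL,KPV}, the strategy of the leader is a program and the follower is its user.

Filiot, Gentilini and Raskin~\cite{FGR} showed that comparing the $\CSV$ exactly with a threshold is at least as hard as the target discounted-sum problem~\cite{BHO}, whose decidability is open. They therefore turned to approximation, in the form of gap problems. They proved these problems decidable and {\sf NP}-hard for both values.

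Their algorithm needs the exact discount factor. The designer of a program is unlikely to have it, since this number describes the impatience of the user. At best she has an estimate, and she needs one program that works for every discount factor close to that estimate. For the worst-case value, such uncertainty is no obstacle to approximation, because it suffices to truncate the plays. We show that for Stackelberg values, any amount of uncertainty makes approximation impossible. We also determine the complexity of approximation when there is no uncertainty.

\paragraph{Main contributions}
First, we fix any interval $I=[\lambda_1,\lambda_2]$ with rational endpoints $0<\lambda_1<\lambda_2<1$. We consider the values $\ASV^I$ and $\CSV^I$ that a single pure strategy of the leader can guarantee for all discount factors in $I$. It is undecidable whether $\ASV^I$ is $0$ or $1$ (Theorem~\ref{thm:asv}). In the games of this theorem the follower makes one choice, at the first step, and this choice fixes the payoff of the leader. So only \emph{his} discount factor needs to be uncertain. The gap problem for $\CSV^I$ is undecidable too, when the two players share the uncertain factor (Theorem~\ref{thm:csv}). The two values fail in opposite directions: the problems $\ASV^I>c$ and $\CSV^I<c$ are both complete for the recursively enumerable sets (Proposition~\ref{prop:re}). If the strategy may depend on the discount factor, it is undecidable whether the value is positive for some factor in $I$ (Theorem~\ref{thm:param}).

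Second, we consider a known rational discount factor $\lambda$, given in binary with the game. The gap problems of~\cite{FGR} are {\sf PSPACE}-complete for both values (Theorems~\ref{thm:upper} and~\ref{thm:lower}). They can also be solved in time polynomial in the size of the input, in $1/(1-\lambda)$ and in $W/\epsilon$, where $W$ bounds the weights and $\epsilon$ is the gap. We do not settle the exact threshold problem for a known discount factor.

\paragraph{Closely related work}
Cooperative leader strategies in discounted-sum games were studied in~\cite{GSW}. The target discounted-sum problem also reduces to rational verification and synthesis in these games~\cite{BRB,Brice}. To our knowledge, the bounds of~\cite{FGR} for the gap problems had not been improved. For stochastic games, {\sf NP}-hardness with memoryless leader strategies is shown in~\cite{DLSS}. For finite game trees, approximation schemes are given in~\cite{BBHMS}. Our algorithm shares with them the idea of rounding the payoff of the leader while keeping that of the follower exact.

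Balachander, Guha and Raskin~\cite{BGR} study the adversarial value of mean-payoff games under imprecise weights and suboptimal responses. They obtain algorithms, and they leave robustness for discounted sums to future work. Uncertain time preferences have been considered for repeated games~\cite{CGHST}, for stochastic games~\cite{Neyman} and for present-biased agents~\cite{AK}. We know of no earlier undecidability result for Stackelberg values under such uncertainty.

Our undecidability proofs start from a variant of a theorem of Endrullis, Shallit and Smith~\cite{ESS}: it is undecidable whether a finite automaton accepts a word paired with a shifted copy of itself. They also observe that a shift multiplies the encoded number by a power of the base. Our new step is to let the unknown discount factor supply this power, for every shift at once, and to let the incentives of the follower check the resulting equation. Our {\sf PSPACE} lower bound follows Fearnley and Jurdzi\'nski~\cite{FJ} in listing the plays of a subset-sum game with several counters packed into one. Their counter has upper and lower bounds. The incentives of a follower give only lower bounds, and we use discounting to replace the upper ones.

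\paragraph{Structure of the paper}
Sect.~2 contains the definitions. Sect.~3 deals with an uncertain discount factor and Sect.~4 with a known one. Two routine proofs are in the appendix.

\section{Preliminaries and notations}

\paragraph{Arenas and payoffs}
We use the model of~\cite{FGR}. An \emph{arena} is a finite directed graph $(V,E)$ without dead ends, with a partition of $V$ between the two players and two weight functions $w_0,w_1:E\to\mathbb{Q}$. Weights are written in binary, and $W\geq1$ bounds their absolute values. Rational weights are only a convenience: positive scaling of $w_1$ changes no best response, and positive scaling of $w_0$ scales all values. A \emph{play} is an infinite path and a \emph{history} is a finite one. For $0<\lambda<1$, the payoff of Player~$i$ on a play $\pi$ is
\[
\DS_i^\lambda(\pi)=\sum_{k\geq0}\lambda^k w_i(\pi_k,\pi_{k+1}).
\]
A \emph{sink} is a vertex whose only edge is a loop with weights $(0,0)$.

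\paragraph{Strategies and Stackelberg values}
A strategy $\sigma$ of Player~0 selects a successor after each history that ends in one of her vertices. Fix an initial vertex $v$. A play from $v$ compatible with $\sigma$ is \emph{optimal} at $\lambda$ if it maximizes $\DS_1^\lambda$ among those plays. The optimal plays are the outcomes of the best responses to $\sigma$, and they form a nonempty compact set. We write $\ASV^\lambda(\sigma)(v)$ and $\CSV^\lambda(\sigma)(v)$ for the minimum and the maximum of $\DS_0^\lambda$ on this set. For $\VAL\in\{\ASV,\CSV\}$ and an interval $I\subseteq(0,1)$, let
\[
\VAL^\lambda(v)=\sup_\sigma \VAL^\lambda(\sigma)(v)
\qquad\text{and}\qquad
\VAL^I(v)=\sup_\sigma\ \inf_{\lambda\in I}\VAL^\lambda(\sigma)(v).
\]
The first value is the one studied in~\cite{FGR}. In the second, the follower knows $\lambda$, while the leader only knows $I$ when she commits.

\paragraph{Gap problems}
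An instance of the \emph{gap problem} for one of these values consists of an arena, a vertex $v$, and rationals $c$ and $\epsilon>0$. An algorithm must answer {\sf Yes} if the value is larger than $c+\epsilon$, and {\sf No} if it is smaller than $c-\epsilon$. Nothing is required otherwise.

\section{Stackelberg values for an uncertain discount factor}

Throughout this section, $I=[\lambda_1,\lambda_2]$ is fixed, with rational endpoints $0<\lambda_1<\lambda_2<1$.

\paragraph{Computations as shifts}
We reduce from the halting problem for a deterministic Turing machine $\TM$ started on a blank one-way infinite tape. By adding a step counter, we assume that $\TM$ either halts or visits infinitely many cells.

A \emph{digit graph} is a finite directed graph without dead ends and with an initial vertex. Its edges are labelled by pairs $(e,d)$ of digits from a set $D=\{0,1,3,9,\dots,K\}$, where $K$ is a power of $3$. It has a distinguished vertex $f$ whose only edge is a loop labelled $(0,0)$. A \emph{run} is an infinite path from the initial vertex, and it is \emph{accepting} if it reaches $f$. We write $(e_t,d_t)_{t\geq0}$ for its labels, and we put $e_t=d_t=0$ for $t<0$. For $n\geq1$, the run is \emph{$n$-consistent} if $d_t=e_{t-n}$ for all $t\geq0$.

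The following variant of~\cite[Theorem~2]{ESS} is proved in the appendix.

\begin{lemma}\label{lem:shift}
From $\TM$ one can compute digit graphs $H^+$ and $H^-$ such that, for all $n\geq1$:
\begin{enumerate}
\item $H^+$ has an $n$-consistent run iff $n\geq2$ and $\TM$ halts within the first $n-1$ cells;
\item $H^-$ has an $n$-consistent run iff $n\geq2$ and $\TM$ does not halt within the first $n-1$ cells.
\end{enumerate}
In both graphs, every $n$-consistent run is accepting and has $e_0\neq0$.
\end{lemma}

\paragraph{Polynomial weights}
Choose an integer $L\geq10$ with $\lambda_2^L\leq1/(20K)$ and put $\mu=\lambda^L$. Then
\begin{equation}\label{eq:mu}
0<\mu\leq\frac1{20K}\qquad\text{for all }\lambda\in I.
\end{equation}
We describe arenas whose weights are polynomials in $\mathbb{Q}[\lambda]$ of degree less than $L$. An edge with such weights stands for a fresh path of $L$ ordinary edges that carry the coefficients, starting with the constant ones. So if the edges of a play are indexed by $t=0,1,\dots$ and have weights $p_t$, its payoff is $\sum_t\mu^tp_t(\lambda)$. Edges with no stated weights have weights $(0,0)$, and $\mu^\infty$ means $0$.

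Let $s$ be the affine function of $\lambda$ with $s(\lambda_1)=-2$ and $s(\lambda_2)=2$. We usually omit the argument $\lambda$, and we name points of $I$ by their value of $s$. The next lemma says that one fixed polynomial $h$ acts as a delay by $n$ steps, for every $n$, at suitable points of $I$.

\begin{lemma}\label{lem:cal}
\begin{enumerate}
\item Let $h$ be a polynomial with $h=0$ at $s=\pm2$ and $h\geq\frac12$ at $s=\pm\sqrt2$. For every $n\geq1$, the equation $h=\mu^n$ holds at a point of $I$ with $s<-\sqrt2$ and at a point of $I$ with $s>\sqrt2$.
\item Let $(a_t)_{t\geq0}$ be integers with $|a_t|\leq2K$, the first nonzero one being $a_{t_0}$. At every point of $I$, the sum $\sum_t\mu^ta_t$ has the sign of $a_{t_0}$ and absolute value at least $\mu^{t_0}/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $h-\mu^n$ is negative at $s=\pm2$ and positive at $s=\pm\sqrt2$, which gives the first claim. The second follows from $2K\mu/(1-\mu)<\frac12$.
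\end{proof}

We call the two points of the first claim the \emph{test points} of $n$. For a run of a digit graph and a polynomial $h$ with values in $[0,1]$ on $I$, we put
\[
E=\sum_{t\geq0}\mu^te_t,\qquad F=\sum_{t\geq0}\mu^t(he_t-d_t),\qquad P=\sum_{t\geq T}\mu^t,
\]
where $T$ is the index of the first use of the loop at $f$. If the run is not accepting, then $P=0$. By~\eqref{eq:mu}, each of $\mu E$, $\mu|F|$ and $\mu P$ is at most $\frac1{10}$. For every $n\geq1$ we have
\begin{equation}\label{eq:F}
F=(h-\mu^n)E+\Delta_n,\qquad\text{where}\quad \Delta_n=\sum_{t\geq0}\mu^t(e_{t-n}-d_t).
\end{equation}
If the run is $n$-consistent, then $\Delta_n=0$. Otherwise, $\Delta_n$ has a constant nonzero sign on $I$ by Lemma~\ref{lem:cal}. For an accepting run, the coefficients of $\Delta_n$ vanish from index $T+n$ on. Hence
\begin{equation}\label{eq:Delta}
|\Delta_n|\geq\tfrac12\mu^{T+n-1}\geq10\mu^{T+n}\qquad\text{if the run is accepting and not $n$-consistent.}
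\end{equation}

\paragraph{The adversarial value cannot be approximated}
In the next reduction the follower chooses among three branches, and the leader must keep him out of the third. With a consistent run, she can make his payoff there slightly smaller than a convex combination of his other two payoffs. With an inconsistent run, the error makes the third branch attractive at one of the two test points.

\begin{figure}[t]
\centering
\begin{tikzpicture}[->,>=stealth,auto,thick]
\node[state,rectangle,initial,initial text=] (v) at (0,0) {$v_0$};
\node[state] (p) at (3.5,0) {$p$};
\node[state] (q) at (3.5,-1.6) {$q$};
\node[state] (z) at (7,0) {sink};
\node[draw,dashed,rounded corners,minimum size=9mm] (H) at (7,-1.6) {$H^+$};
\path (v) edge[bend left=50] node {$(1,sh)$} (z)
      (v) edge node {$(1,0)$} (p)
      (v) edge (q)
      (p) edge[loop above] (p)
      (q) edge[loop below] (q)
      (z) edge[loop right] (z)
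      (p) edge node {$(0,s)$} (z)
      (q) edge node {$(0,s)$} (H);
\end{tikzpicture}
\caption{The arena of Theorem~\ref{thm:asv}. Player~1 owns only $v_0$.}
\label{fig:asv}
\end{figure}

\begin{theorem}\label{thm:asv}
From $\TM$ one can compute an arena and a vertex $v_0$ such that $\ASV^I(v_0)=1$ if $\TM$ halts, and $\ASV^I(v_0)=0$ otherwise. Player~1 moves only at the first step, and the payoff of Player~0 is $0$ or $1$ according to that move. In particular, the gap problem for $\ASV^I$ is undecidable.
\end{theorem}
\begin{proof}
Let $h=1-s^2/4$ and consider the arena of Fig.~\ref{fig:asv}. The edge from $q$ enters $H^+$ at its initial vertex. An edge of $H^+$ labelled $(e,d)$ has weights $(0,s(he-d))$, except that the loop at $f$ has weights $(0,-h)$.

A strategy of Player~0 determines the index $m$ of the edge that leaves $p$ and the index $n$ of the edge that leaves $q$, both in $\{1,2,\dots,\infty\}$. If $n<\infty$, it also determines a run of $H^+$. The three compatible plays give Player~1 the payoffs
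\[
A=sh,\qquad B=s\mu^m,\qquad C=\mu^n\bigl(s+\mu(sF-hP)\bigr),
\]
with $C=0$ if $n=\infty$. The adversarial value of the strategy at $\lambda$ is $1$ if $C<\max(A,B)$, and $0$ otherwise.

\emph{Suppose that $\TM$ halts.} Take an $n$-consistent run, for some $n$, and let $m=n$. By Lemma~\ref{lem:shift}, $E>0$ and $P>0$. By~\eqref{eq:F},
\[
C=\theta A+(1-\theta)B-\mu^{n+1}hP,\qquad\text{where }\theta=\mu^{n+1}E\in(0,1).
\]
If $A\neq B$, then $C<\max(A,B)$ because $h\geq0$. If $A=B$, then $s=0$ or $h=\mu^n$. In both cases $h>0$, so again $C<\max(A,B)$. Thus the strategy has value $1$ on all of $I$.

\emph{Suppose that $\TM$ does not halt.} For each strategy, we find a point of $I$ with $C\geq\max(A,B)$.
\begin{enumerate}
\item If $n=\infty$, take $s=-2$. Then $A=C=0$ and $B\leq0$.
\item If $n<m$, take $s=2$. Then $A=0$, $B\leq2\mu^{n+1}$ and $C\geq\frac95\mu^n$.
\item If $m<n<\infty$, take $s=-1$. Then $C\geq-\frac65\mu^n$, while $A=-\frac34$ and $B=-\mu^m$ are both at most $-15\mu^n$.
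\item If $m=n<\infty$, then $A=B=s\mu^n$ and $F=\Delta_n$ at both test points of $n$. The run is not $n$-consistent, so $\Delta_n$ has the same nonzero sign at these points, while $s$ has opposite signs. At one of them we therefore have $sF>|\Delta_n|>0$. If the run is not accepting, then $hP=0$. If it is, then $hP\leq2\mu^{T+n}<|\Delta_n|$ by~\eqref{eq:Delta}. Hence $sF-hP>0$ and $C>A=B$.\qedhere
\end{enumerate}
\end{proof}

The payoff of Player~0 in this arena does not depend on her discount factor. Moreover, the strategy of the first case needs only finite memory. So the theorem also holds if her own discount factor is known, or if she is restricted to finite-memory strategies.

\paragraph{The cooperative value cannot be approximated}
The previous arena is of no use for the $\CSV$, since the choice $m=n=\infty$ creates a tie that is resolved in favour of the leader. We now let the follower choose $n$, and we force the leader to provide a consistent run for arbitrarily large $n$. The convex combination is replaced by the tangents $2h\mu^n-\mu^{2n}$ to the parabola $h^2$.

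\begin{theorem}\label{thm:csv}
From $\TM$ one can compute an arena and a vertex $v_0$ such that $\CSV^I(v_0)\leq0$ if $\TM$ halts, and $\CSV^I(v_0)\geq1$ otherwise. In particular, the gap problem for $\CSV^I$ is undecidable.
\end{theorem}
\begin{proof}
Let $h=s^2(4-s^2)/4$, which takes values in $[0,1]$ on $I$ and satisfies the assumptions of Lemma~\ref{lem:cal}. Let $\tau=\lambda_1^{2L}$, so that $\tau\leq\mu^2$ on $I$. The arena is as follows.
\begin{itemize}
\item At $v_0$, Player~1 either moves to a sink with weights $(s^2/\tau,h^2)$, or follows two edges to $p$, the first of which has weights $(2-s^2,0)$.
\item At $p$, Player~1 either loops or moves to $q$ with weights $(0,2h)$.
\item At $q$, Player~0 either loops or moves to $r$.
\item At $r$, Player~1 either follows two edges to a sink, with weights $(0,-s^2)$ and then $(0,-\frac12)$, or enters $H^-$ with weights $(0,-1)$.
\item In $H^-$, Player~0 moves. Each edge labelled $(e,d)$ has one copy for every $b\in D$, with weights $(0,-s(h^2e-2hd+b))$.
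\end{itemize}
Suppose that Player~1 leaves $p$ by the edge of index $n\geq2$. A strategy of Player~0 then determines the index $n+m_n$ of the edge that leaves $r$, with $m_n\in\{2,3,\dots,\infty\}$. If $m_n<\infty$, it also determines a run of $H^-$ and digits $b_t$. Put
\[
G_n=\sum_{t\geq0}\mu^t(h^2e_t-2hd_t+b_t),
\]
and $G_n=0$ if $m_n=\infty$. By~\eqref{eq:mu}, $|\mu sG_n|\leq\frac25$. Player~1 gets $0$ if he stays in $p$. His other possible payoffs are $A=h^2$ and, for $n\geq2$,
\[
B_n=2h\mu^n-\mu^{n+m_n}\bigl(s^2+\tfrac\mu2\bigr),\qquad
C_n=2h\mu^n-\mu^{n+m_n}(1+\mu sG_n).
\]
Player~0 gets $s^2/\tau$ from the play with payoff $A$, which we call the \emph{direct} play. She gets $2-s^2$ from every other play.

\emph{Suppose that $\TM$ does not halt.} For each $n\geq2$, take $m_n=n$, an $n$-consistent run, and $b_t=d_{t-n}$. Then $G_n=(h-\mu^n)^2E$, and so
\[
A-C_n=(h-\mu^n)^2(1+\mu^{2n+1}sE)\geq0,\qquad
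A-B_n=(h-\mu^n)^2+\mu^{2n}\bigl(s^2+\tfrac\mu2-1\bigr).
\]
If $s^2\geq1$, the direct play is optimal, and it gives Player~0 at least $1$. If $\tau\leq s^2\leq1$, every play gives her at least $1$. If $s^2<\tau$, every play other than the direct one gives her at least $1$, so it is enough to find one that gives Player~1 at least $A$. For $s=0$, staying in $p$ does. Otherwise $0<h\leq s^2<\mu^2$, so there is $n\geq2$ with $\mu^{n+1}<h\leq\mu^n$. Since $s^2+\mu/2\leq\mu$, we get
\[
B_n\geq2h\mu^n-\mu^{2n+1}>h\mu^n\geq A.
\]
Hence $\CSV^I(v_0)\geq1$.

\emph{Suppose that $\TM$ halts.} Assume, for a contradiction, that some strategy has cooperative value at least $\gamma>0$ on all of $I$. Fix $n\geq2$. At the test points of $n$ we have $2-s^2<0$, so the direct play must be optimal there. The inequality $C_n\leq A$ at these points reads
\[
\mu^{m_n}(1+\mu sG_n)\geq\mu^n.
\]
It implies $m_n\leq n$. If $m_n=n$, it implies $sG_n\geq0$ at both test points, where
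\[
G_n=\sum_{t\geq0}\mu^t(e_{t-2n}-2d_{t-n}+b_t).
\]
As $s$ has opposite signs at these points, Lemma~\ref{lem:cal} shows that all the coefficients are zero. For digits in $D$, the equation $e+b=2d$ forces $e=b=d$, as one sees in base $3$. So the run is $n$-consistent. By Lemma~\ref{lem:shift}, this is possible for only finitely many $n$. Thus there is $n_0$ such that $m_n+1\leq\max(n,n_0)$ for all $n\geq2$.

Let $j>n_0$. By the intermediate value theorem, $h=3\mu^j$ at some point with $0<s<\sqrt2$. At this point, for all $n\geq2$,
\[
\max(B_n,C_n)\leq\mu^n\bigl(2h-\tfrac12\mu^{m_n+1}\bigr).
\]
For $n\geq j$, this bound is less than $2h\mu^j<A$. For $n<j$, it is negative, because $\frac12\mu^{m_n+1}\geq\frac12\mu^{j-1}\geq10\mu^j>2h$. So the direct play is the only optimal one. It gives Player~0 the payoff $s^2/\tau\leq2h/\tau\leq6\cdot20^{-j}/\tau$, which is less than $\gamma$ for large $j$.
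\end{proof}

The two reductions go in opposite directions, and each of them gives the exact degree of undecidability. The matching upper bounds are proved in the appendix.

\begin{proposition}\label{prop:re}
Given an arena, a vertex $v$ and $c\in\mathbb{Q}$, the problems $\ASV^I(v)>c$ and $\CSV^I(v)<c$ are complete for the recursively enumerable sets.
\end{proposition}

\paragraph{Searching for a discount factor}
We now let the strategy depend on $\lambda$, and we ask whether some discount factor in $I$ allows the leader to exceed a threshold.

\begin{theorem}\label{thm:param}
For $\VAL\in\{\ASV,\CSV\}$, it is undecidable whether $\VAL^\lambda(v)>0$ for some $\lambda\in I$. The same holds if $\lambda$ is required to be rational.
\end{theorem}
\begin{proof}
Let $h=1-s^2/4$. At $v$, Player~1 moves either to a sink with weights $(0,-h)$ or to $q$ with weights $(-h,0)$. At $q$, Player~0 either loops or moves to $r$. At $r$, Player~1 moves either to a sink with weights $(0,-1)$ or into $H^+$ with weights $(1,-1)$. In $H^+$, Player~0 moves. An edge labelled $(e,d)$ has weights $(2(he-d),-(he-d))$, except that the loop at $f$ has weights $(h,h)$.

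Plays that avoid $H^+$ give Player~0 at most $0$. Consider a play that enters $H^+$ by the edge of index $n\geq2$, and put $\eta=\mu^n$. It gives Player~1 the payoff $-\Phi$, where $\Phi=\eta+\eta\mu(F-hP)$, and it gives Player~0 the payoff
\[
3\eta\mu hP-(h-\Phi)-(\eta-\Phi).
\]
It is optimal iff $\Phi\leq\min(h,\eta)$, and it is the only optimal play if this inequality is strict.

If $\TM$ halts, take an $n$-consistent run. At a test point of $n$ we have $F=0$ and $\Phi<h=\eta$, and Player~0 gets $\eta\mu hP>0$. The strict inequalities persist nearby, so $\ASV^\lambda(v)>0$ for some rational $\lambda\in I$.

Conversely, suppose that at some $\lambda\in I$ an optimal play gives Player~0 a positive payoff. Then $h-\Phi$ and $\eta-\Phi$ both lie in $[0,3\eta\mu hP)$. So the run is accepting, $|F|\leq2hP$, and $|h-\eta|<3\eta\mu hP$. In particular $h\leq\frac{13}{10}\eta$. By~\eqref{eq:F}, $|\Delta_n|\leq3hP<10\mu^{T+n}$. By~\eqref{eq:Delta}, the run is $n$-consistent, so $\TM$ halts.
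\end{proof}

\section{Stackelberg values for a known discount factor}

In this section the rational number $\lambda$ is part of the input and is written in binary.

\paragraph{Witnesses for the two values}
We use three auxiliary functions on vertices.
\begin{itemize}
\item $g(u)$ is the value of the zero-sum game from $u$ in which Player~1 maximizes $\DS_1^\lambda$.
\item $g^+(u)$ is the maximum of $\DS_1^\lambda$ over all plays from $u$.
\item $\ell(u)$ is the value of the zero-sum game from $u$ in which Player~0 maximizes $\DS_0^\lambda$ and both players use only tight edges. We call this the \emph{tight game}.
\end{itemize}
Here an edge $(u,u')$ is \emph{tight} if its \emph{gain} $w_1(u,u')+\lambda g(u')-g(u)$ is zero. Every vertex has a tight edge. Gains are nonnegative at the vertices of Player~0 and nonpositive at those of Player~1. The discounted sum of the gains along a play $\pi$ is $\DS_1^\lambda(\pi)-g(\pi_0)$.

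Zero-sum discounted games have optimal memoryless strategies~\cite{ZP}. So the three functions take rational values of polynomial size and are computable in polynomial space. They are also computable in time polynomial in the input size and $1/(1-\lambda)$~\cite{HMZ}.

Let $N=j\lceil1/(1-\lambda)\rceil$, where $j\geq0$ is the least integer with $2^{-j}W/(1-\lambda)\leq\epsilon/2$. Then $\lambda^NW/(1-\lambda)\leq\epsilon/2$. Consider a history $u_0\dots u_n$ from $v$, with $n\leq N$, and a \emph{terminal pair} $(x,y)$ of one of two kinds:
\[
(x,y)=(0,g^+(u_n))\text{ with }n=N,\qquad\text{or}\qquad(x,y)=(\ell(u_n),g(u_n)).
\]
Define the \emph{promises} by $y_n=y$ and $y_k=w_1(u_k,u_{k+1})+\lambda y_{k+1}$. The history and the pair form a \emph{$\CSV$-witness} if $y_k\geq g(u_k)$ for all $k<n$. They form an \emph{$\ASV$-witness} if all these inequalities are strict. The \emph{score} of a witness is $\sum_{k<n}\lambda^kw_0(u_k,u_{k+1})+\lambda^nx$.

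\begin{lemma}\label{lem:witness}
For $\VAL\in\{\ASV,\CSV\}$, the largest score of a $\VAL$-witness differs from $\VAL^\lambda(v)$ by at most $\epsilon/2$.
\end{lemma}
\begin{proof}
\emph{From witnesses to strategies.} Let Player~0 follow the history, and switch to tight edges if Player~1 leaves it. Once the history is complete, she follows a play that attains $g^+(u_n)$ if the pair is of the first kind. She plays an optimal memoryless strategy of the tight game if it is of the second kind. In both cases, the best continuation payoff of Player~1 from $u_n$ is $y$. Leaving the history at $u_k$ gives him a continuation payoff of at most $g(u_k)\leq y_k$. So some optimal play extends the history, and all of them do in the case of an $\ASV$-witness.

For the first kind, such a play gives Player~0 at least the score minus $\epsilon/2$. For the second kind, it uses only tight edges after $u_n$, so it gives her at least the score.

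\emph{From strategies to witnesses.} Fix $\sigma$ and an optimal play $\pi$ that attains $\VAL^\lambda(\sigma)(v)$. Let $Y_k$ be the payoff of Player~1 on the suffix of $\pi$ from $\pi_k$. It is his best continuation payoff against $\sigma$ after $\pi_0\dots\pi_k$, so $g(\pi_k)\leq Y_k\leq g^+(\pi_k)$. The history $\pi_0\dots\pi_N$ with the pair of the first kind has $y_k\geq Y_k$ for all $k$. It is thus a $\CSV$-witness, with score at least $\DS_0^\lambda(\pi)-\epsilon/2$. It is also an $\ASV$-witness, unless $Y_n=g(\pi_n)$ for some $n<N$.

In that case, take the least such $n$. The history $\pi_0\dots\pi_n$ with the pair of the second kind is an $\ASV$-witness. After this history, let Player~1 play an optimal memoryless strategy of the tight game against $\sigma$. All gains are then nonnegative, and he cannot get more than $Y_n=g(\pi_n)$. So all edges used are tight and the resulting play is optimal. It gives Player~0 at most the score, which is therefore at least $\ASV^\lambda(\sigma)(v)$.
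\end{proof}

\paragraph{Algorithms for the gap problems}
We use the following theorem of Almagor, Cohen, P\'erez, Shirmohammadi and Worrell~\cite{ACPSW}. Given a graph with binary integer weights and two vertices, \emph{coverability} asks for a path from the first vertex to the second whose prefixes all have nonnegative weight. This problem is in ${\sf NC}^2$, and hence in polylogarithmic space.

\begin{theorem}\label{thm:upper}
The gap problems for $\ASV^\lambda$ and $\CSV^\lambda$ are in {\sf PSPACE}. They can also be solved in time polynomial in the input size, $1/(1-\lambda)$ and $W/\epsilon$.
\end{theorem}
\begin{proof}
Round each term of a score down to a multiple of $\gamma=\epsilon/(2N+2)$. This loses at most $\epsilon/2$ in total. By Lemma~\ref{lem:witness}, it is correct to answer {\sf Yes} iff some witness has a rounded score larger than $c$.

Build an acyclic graph with nodes $(k,u,r)$, where $k\leq N$, $u\in V$, and $r$ is a multiple of $\gamma$ with $|r|\leq W/(1-\lambda)+\epsilon$. Its edges follow those of the arena, and $r$ records the sum of the first $k$ rounded terms. A terminal pair allowed at a node is \emph{successful} if it brings the rounded score above $c$. We look for a path from $(0,v,0)$ to a successful pair that satisfies the constraints on promises. A larger promise at a node can only help at earlier nodes. So one backward pass, which keeps the largest feasible promise at each node, solves the problem. All numbers have size polynomial in $N$ and the input size. This gives the time bound.

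For the space bound, reverse the graph and keep track of $\lambda^k(y_k-g(u_k))$. Going back along an edge of index $k$ adds $\lambda^k$ times its gain. Add a new source, with an edge of weight $\lambda^n(y-g(u))\geq0$ to $(n,u,r)$ for each successful pair $(x,y)$ at that node. Multiply all weights by a common denominator. A suitable $\CSV$-witness exists iff $(0,v,0)$ is coverable from the source. For $\ASV$-witnesses, split each reversed edge of weight $a$ into an edge of weight $a-1$ followed by an edge of weight $1$.

This instance of coverability has exponential size. Each of its bits is computable in polynomial space, since iterated products and quotients of integers are computable in logarithmic space~\cite{HAB}. Running the algorithm of~\cite{ACPSW} on it, and recomputing bits when needed, takes polynomial space.
\end{proof}

\paragraph{Hardness of the gap problems}
A \emph{subset-sum game} is a formula
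\[
\forall x_1\,\exists y_1\cdots\forall x_m\,\exists y_m:\quad\sum_{i=1}^m(\alpha_ix_i+\beta_iy_i)=S,
\]
where the variables range over $\{0,1\}$ and $\alpha_i,\beta_i,S$ are natural numbers in binary. Deciding its truth is {\sf PSPACE}-complete~\cite[Lemma~2]{FJ}. (In~\cite{FJ} each move selects one of two numbers; subtracting the smaller one gives our form.)

Add a dummy variable $y_0$. The variables with index $i$ have \emph{level} $i$, and we put $P_i=2^{m-i}$. A \emph{literal} is a variable together with a value. Number the $J=4m+2$ literals from $0$ to $J-1$ by nondecreasing level. A \emph{round} is an assignment of all the variables. It \emph{closes} level $i$ if $x_{i+1}=\dots=x_m=1$. It \emph{releases} a literal if it makes the literal true and closes its level.

With a round we associate two vectors $a,r\in\mathbb{Z}^{J+1}$. For a literal $j$ of level $i$, let
\[
(a^j,r^j)=\begin{cases}
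\bigl(1-P_i,\ P_i(P_i-1)/2\bigr)&\text{if $j$ is released,}\\
(1,0)&\text{if $j$ is true and not released,}\\
(0,0)&\text{if $j$ is false.}
\end{cases}
\]
In the last coordinate, let $a^J=\sum_{i=1}^m(\alpha_ix_i+\beta_iy_i)-S$ and $r^J=0$. For a sequence of $T\geq1$ rounds with vectors $a_t$ and $r_t$, put
\[
z_t=a_1+\dots+a_t\qquad\text{and}\qquad X=\sum_{t=1}^T(z_t-r_t).
\]
We order vectors lexicographically, with coordinate $J$ as the most significant. The sequence is \emph{balanced} if $z_t\geq0$ for all $t$, $z_T=0$, and $X\leq0$.

\begin{lemma}\label{lem:balanced}
If a balanced sequence exists, the formula is true. If the formula is true, there is a balanced sequence with $T=2^m$, $X=0$, and $z_t>0$ for $1\leq t<T$.
\end{lemma}
\begin{proof}
Cut $1,2,\dots$ into consecutive intervals of length $P_i$, called \emph{$i$-blocks}.

Suppose that the formula is true. In round $t\leq2^m$, let $x_1\dots x_m$ be the binary expansion of $t-1$, let $y_0=0$, and let the other $y_i$ follow a winning strategy. Then $z_t^J=0$. Variables of level $i$ are constant on $i$-blocks, and level $i$ is closed exactly at their ends. On an $i$-block where a literal $j$ of level $i$ is true, $z^j_t$ takes the values $1,\dots,P_i-1,0$. Elsewhere it is $0$. Hence $X=0$ and $z_T=0$, and the literal $y_0=0$ ensures $z_t>0$ for $t<T$.

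Now take a balanced sequence. All $z_t^J$ are nonnegative and their sum $X^J$ is at most $0$, so they are all zero. Thus every round satisfies the equation. We prove the following for $j=J-1,\dots,0$, where $i$ is the level of $j$:
\begin{quote}
$X^j=0$, and the rounds in which $j$ is true form disjoint intervals of length $P_i$, in each of which exactly the last round closes level $i$.
\end{quote}
This statement implies that $z_t^j=0$ whenever round $t$ closes level $i$.

Assume it for all literals above $j$. Then $X^j\leq0$. A round $t$ that releases $j$ closes all levels from $i$ to $m$. So the coordinates of $z_t$ above $j$ vanish, and $z_t^j\geq0$. Cut the list of rounds in which $j$ is true into consecutive groups of $P_i$ rounds. Since $z_T^j=0$, there is exactly one group per release. Since $z_t^j\geq0$ at releases, the $k$-th group ends no later than the $k$-th release.

Each round of the $k$-th group contributes to $\sum_tz_t^j$ its distance to the $k$-th release. So a group contributes at least $0+1+\dots+(P_i-1)$, with equality iff it is the interval that ends at this release. As $X^j\leq0$, equality holds for every group. This proves the statement for $j$.

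The intervals of the two literals of a variable partition $\{1,\dots,T\}$. Therefore $2^m$ divides $T$, variables of level $i$ are constant on $i$-blocks, and level $i$ is closed exactly at the multiples of $P_i$. For $i\geq1$, a round that closes level $i$ closes level $i-1$ iff $x_i=1$. So $x_i$ is alternately $0$ and $1$ on successive $i$-blocks. The first $2^m$ rounds thus list all values of $x_1\dots x_m$, and in these rounds $y_i$ depends only on $x_1\dots x_i$. This is a winning strategy.
\end{proof}

The quantity $X$ depends on the order of the rounds, and it is not a sum of weights of individual rounds. It appears, however, in the first-order term of a discounted sum when $\lambda$ is close to $1$.

\begin{theorem}\label{thm:lower}
With $\lambda$ given in binary as part of the input, the gap problems for $\ASV^\lambda$ and $\CSV^\lambda$ are {\sf PSPACE}-hard.
\end{theorem}
\begin{proof}
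\emph{Parameters.} Let
\[
T_*=2^{m+3},\qquad B=5T_*^2\Bigl(4^m+S+\sum_i(\alpha_i+\beta_i)\Bigr),\qquad\Theta=B^{J+1},
\]
and encode a vector $z$ by the integer $\enc z=\sum_jz^jB^j$. For sequences of at most $T_*$ rounds, all coordinates of $z_t$, $r_t$ and $X$ have absolute value less than $B/2$. So their encodings have absolute value less than $\Theta$, and the sign of an encoding is the lexicographic sign of the vector. Let
\[
R=2m+3,\qquad\lambda=1-\frac1{16R\Theta T_*^2},\qquad\mu=\lambda^R,\qquad\delta=1-\mu,\qquad\kappa=\frac2{T_*}.
\]
Then $\delta\leq1/(16\Theta T_*^2)$. All these numbers have polynomial size.

\emph{The arena.} Player~1 owns only the initial vertex $v$. There he either quits to a sink, with weights $(-\kappa/\delta,-\delta/2)$, or starts a round. In a round, Player~0 chooses the values of $x_m,y_m,\dots,x_1,y_1,y_0$ in this order. She then either returns to $v$ or stops in a sink. A round takes $R$ edges.

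With a constant number of vertices per position, the arena remembers whether the round closes the current level. So $\enc a+\delta\enc r$ is a sum of terms attached to the edges of the round. We take for $w_1$ on the $k$-th edge, $0\leq k<R$, its term divided by $\lambda^k$. We let $w_0=-w_1$ on these edges, with a further $-\kappa$ on the first one. Seen from its start, a round is thus worth $\enc a+\delta\enc r$ to Player~1 and $-\enc a-\delta\enc r-\kappa$ to Player~0.

\emph{Payoffs.} Consider a play that Player~0 stops after $T\leq T_*$ rounds. Number the rounds \emph{backwards}, so that round $1$ is played last. The continuation payoff of Player~1 at the start of round $t$ is $Y_t=\enc{a_t}+\delta\enc{r_t}+\mu Y_{t-1}$, with $Y_0=0$. By induction,
\[
Y_t=\enc{z_t}-\delta\sum_{k=1}^t\mu^{t-k}\bigl(\enc{z_{k-1}}-\enc{r_k}\bigr).
\]
Each bracket has absolute value at most $2\Theta$, and $1-\mu^{t-k}\leq T_*\delta$. Therefore
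\begin{equation}\label{eq:Y}
|Y_t-\enc{z_t}|\leq\tfrac18\ \text{ for all }t,\qquad\text{and}\qquad|Y_T+\delta\enc X|\leq\tfrac\delta8\ \text{ if }z_T=0.
\end{equation}
The play is optimal iff $Y_t\geq-\delta/2$ for all $t$, and it is the only optimal play if these inequalities are strict. It gives Player~0 the payoff $-Y_T-\kappa\sum_{k<T}\mu^k$.

\emph{Correctness.} If the formula is true, let Player~0 play the sequence of Lemma~\ref{lem:balanced} in reverse order. By~\eqref{eq:Y}, $Y_t\geq\frac78$ for $1\leq t<T$, and $|Y_T|\leq\delta/8$. So this is the only optimal play, and $\ASV^\lambda(v)\geq-\delta/8-\frac14>-\frac38$.

Conversely, suppose that an optimal play gives Player~0 more than $-\frac34$. Player~1 could have quit at once, so the rounds of this play are worth at least $-\delta/2$ to him. If he quits, or if there are infinitely many rounds, Player~0 gets at most $\delta/2-\kappa/\delta<-1$. So she stops the play after $T\geq1$ rounds. We have $T\leq T_*$, since otherwise she gets at most $\delta/2-\kappa T_*/2<-\frac34$.

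Now $Y_t\geq-\delta/2$ for all $t$, and $Y_T<\frac34$. Encodings are integers, so~\eqref{eq:Y} gives $z_t\geq0$ for all $t$ and $z_T=0$. It then gives $\enc X\leq\frac58$, that is, $X\leq0$. The sequence is balanced, and the formula is true by Lemma~\ref{lem:balanced}.

Thus both values are larger than $-\frac38$ if the formula is true, and at most $-\frac34$ otherwise. We take $c=-\frac12$ and $\epsilon=\frac18$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AK} S.~Albers and D.~Kraft. The price of uncertainty in present-biased planning. arXiv:1708.07715, 2017.

\bibitem{ACPSW} S.~Almagor, N.~Cohen, G.~A. P\'erez, M.~Shirmohammadi, and J.~Worrell. Coverability in 1-VASS with disequality tests. In \emph{CONCUR}, 2020. arXiv:1902.06576.

\bibitem{BGR} M.~Balachander, S.~Guha, and J.-F. Raskin. Fragility and robustness in mean-payoff adversarial Stackelberg games. In \emph{CONCUR}, 2021. arXiv:2007.07209.

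\bibitem{BHO} U.~Boker, T.~A. Henzinger, and J.~Otop. The target discounted-sum problem. In \emph{LICS}, pages 750--761, 2015.

\bibitem{BBHMS} B.~Bo\v{s}ansk\'y, S.~Br\^anzei, K.~A. Hansen, P.~B. Miltersen, and T.~B. S{\o}rensen. Computation of Stackelberg equilibria of finite sequential games. arXiv:1507.07677, 2015.

\bibitem{Brice} L.~Brice. Equilibria in multiplayer graph games: an algorithmic study. arXiv:2605.19954, 2026.

\bibitem{BRB} L.~Brice, J.-F. Raskin, and M.~van den Bogaard. Rational verification and checking for Nash and subgame-perfect equilibria in graph games. arXiv:2301.12913, 2023.

\bibitem{CGHST} C.~Cavounidis, S.~Ghosh, J.~H\"orner, E.~Solan, and S.~Takahashi. Blackwell equilibrium in repeated games. arXiv:2501.05481, 2025.

\bibitem{DLSS} J.~S. Dibangoye, T.~Le Marre, O.~Sankur, and F.~Schwarzentruber. On dynamic programming theory for leader-follower stochastic games. arXiv:2512.05667, 2025.

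\bibitem{ESS} J.~Endrullis, J.~Shallit, and T.~Smith. Undecidability and finite automata. In \emph{DLT}, 2017. arXiv:1702.01394.

\bibitem{FJ} J.~Fearnley and M.~Jurdzi\'nski. Reachability in two-clock timed automata is PSPACE-complete. In \emph{ICALP}, 2013. arXiv:1302.3109.

\bibitem{FGR} E.~Filiot, R.~Gentilini, and J.-F. Raskin. The adversarial Stackelberg value in quantitative games. In \emph{ICALP}, 2020. arXiv:2004.12918.

\bibitem{FKL} D.~Fisman, O.~Kupferman, and Y.~Lustig. Rational synthesis. In \emph{TACAS}, pages 190--204, 2010.

\bibitem{GSW} A.~Gupta, S.~Schewe, and D.~Wojtczak. Making the best of limited memory in multi-player discounted sum games. In \emph{GandALF}, pages 16--30, 2015.

\bibitem{HMZ} T.~D. Hansen, P.~B. Miltersen, and U.~Zwick. Strategy iteration is strongly polynomial for 2-player turn-based stochastic games with a constant discount factor. \emph{J. ACM}, 60(1), 2013.

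\bibitem{HAB} W.~Hesse, E.~Allender, and D.~A.~M. Barrington. Uniform constant-depth threshold circuits for division and iterated multiplication. \emph{J. Comput. Syst. Sci.}, 65(4):695--716, 2002.

\bibitem{KPV} O.~Kupferman, G.~Perelli, and M.~Y. Vardi. Synthesis with rational environments. \emph{Ann. Math. Artif. Intell.}, 78(1):3--20, 2016.

\bibitem{Neyman} A.~Neyman. Robust optimization in stochastic games. arXiv:2611.01151, 2026.

\bibitem{ZP} U.~Zwick and M.~Paterson. The complexity of mean payoff games on graphs. \emph{Theor. Comput. Sci.}, 158:343--359, 1996.

\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:shift}}

\begin{proof}
A \emph{configuration word} of length $n\geq2$ consists of a marker $\#$ followed by the contents of the first $n-1$ cells, one of which is tagged with the state to indicate the head. We identify these symbols with distinct powers of $3$. A configuration word has a successor of the same length, unless it is halting or its next move leaves the $n-1$ cells. For $H^+$ we call it \emph{final} in the first case, and for $H^-$ in the second. By adding unreachable states to $\TM$, we may assume that final words exist in both cases.

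For words $u,u'$ of equal length, let $[u,u']$ be the word of pairs with $e$-track $u$ and $d$-track $u'$. Consider the language $\mathcal L$ of all products of blocks
\[
[u_0,0^{|u_0|}]\,[u_1,u'_0]\cdots[u_k,u'_{k-1}]\,[0^{|u'_k|},u'_k],\qquad k\geq0,
\]
where $u_0$ is an initial configuration word, $u_{i+1}$ is the successor of $u'_i$, and $u'_k$ is final. No relation between $u_i$ and $u'_i$ is required. The successor relation can be checked locally, so $\mathcal L$ is effectively regular. Take an automaton for $\mathcal L$ with a single accepting state $f$, which has no outgoing transition and is reachable from every state. Adding the loop at $f$ gives the digit graph. Every finite prefix of the label sequence of a run is a prefix of a word in $\mathcal L\cdot(0,0)^\omega$. In particular $e_0=\#\neq0$.

In such a word, $\#$ occurs on the $e$-track exactly at the start of each block except the last. It occurs on the $d$-track exactly at the start of each block except the first, and the $d$-track is nonzero exactly on these blocks. If a run is $n$-consistent, induction on the blocks therefore shows that each block has length $n$ and that $u'_i=u_i$. So $n\geq2$, and the blocks spell the computation of $\TM$ on $n-1$ cells.

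By our assumption on $\TM$, this computation reaches a word without successor. The run can read that word only in the last block. So the word is final and the run is accepting. Conversely, if the computation on $n-1$ cells ends in a final word, it yields an $n$-consistent run.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:re}}

\begin{proof}
Hardness follows from Theorems~\ref{thm:asv} and~\ref{thm:csv} with $c=\frac12$.

For membership, let $\delta_N=\lambda_2^NW/(1-\lambda_2)$. Given $\sigma$ and $\lambda\in I$, consider the histories of length $N$ from $v$ that are compatible with $\sigma$. Call one \emph{plausible} if its discounted sum for Player~1 is within $2\delta_N$ of the largest. For a rational $c'$, say that $\sigma$ is \emph{$(N,\lambda)$-above} $c'$ if every plausible history has a discounted sum for Player~0 larger than $c'+\delta_N$. Say that it is \emph{$(N,\lambda)$-below} $c'$ if every such sum is smaller than $c'-\delta_N$. These conditions depend only on the choices of $\sigma$ in the first $N$ steps. They are open in $\lambda$, and they are expressible in the first-order theory of the reals, which is decidable.

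Every prefix of an optimal play is plausible, and every limit of longer and longer plausible histories is an optimal play. Hence $\ASV^\lambda(\sigma)(v)>c'$ iff $\sigma$ is $(N,\lambda)$-above $c'$ for some $N$. Likewise, $\CSV^\lambda(\sigma)(v)<c'$ iff $\sigma$ is $(N,\lambda)$-below $c'$ for some $N$.

By compactness of $I$, we have $\ASV^I(v)>c$ iff there are a rational $c'>c$, an integer $N_0$ and a strategy $\sigma$ such that, for every $\lambda\in I$, $\sigma$ is $(N,\lambda)$-above $c'$ for some $N\leq N_0$. By compactness of the space of strategies, we have $\CSV^I(v)<c$ iff there are a rational $c'<c$ and an integer $N_0$ such that every strategy is $(N,\lambda)$-below $c'$ for some $N\leq N_0$ and some $\lambda\in I$. For given $c'$ and $N_0$, both conditions are decidable.
\end{proof}

\end{document}
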